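# THE SUBGRADIENT METHOD IS AN OPTIMAL MATRIX-VECTOR METHOD FOR SEMIDEFINITE MAX-STRUCTURED MINIMIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing techniques use the max-structure of a nonsmooth convex function to outperform the subgradient method. This paper shows that they cannot do so on all sets that carry the standard barriers of conic programming. For every $k$ and every small $\delta>0$, we construct a dual set with a semidefinite representation of size polynomial in $k/\delta$. On this set, every randomized method that accesses the coupling matrix only through $k$ products with it and $k$ with its transpose has worst-case error at least $(1-\delta)LR/\sqrt{k+1}$ with probability $1-\delta$. Here $L$ is the Lipschitz constant and $R$ is the radius of the Euclidean domain. The subgradient method attains $LR/\sqrt{k+1}$. The same lower bound holds for polytopes with linear representations of quasi-polynomial size.

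**Index Terms**— Smoothing, self-concordant barrier, matrix-vector complexity, lower bound, semidefinite representation.

## 1. INTRODUCTION

We study the max-structured problem

$$f^*:=\min_{\|\mathbf x\|_2\le R}\Big\{f(\mathbf x):=\max_{\mathbf y\in\mathcal Y}\{\langle \mathbf A\mathbf x,\mathbf y\rangle-G(\mathbf y)\}\Big\},\tag{1}$$

where $\mathbf A\in\mathbb R^{m\times n}$, the set $\mathcal Y$ is convex and compact, and $G$ is convex and continuous. We assume that

$$\max_{\mathbf y\in\mathcal Y}\|\mathbf A^\top\mathbf y\|_2\le L,\tag{2}$$

so that $f$ is $L$-Lipschitz. A step of the projected subgradient method costs one product with $\mathbf A$ and one with $\mathbf A^\top$. After $k$ steps, the averaged iterate has error at most $LR/\sqrt{k+1}$. In high dimension, no black-box method does better [3, 4].

Nesterov [1] escapes the black-box bound by subtracting a proximity function inside the maximum. This gives the rate $\mathcal O(1/k)$, with a constant that involves the prox-diameter of $\mathcal Y$ and can far exceed $LR$. Tran-Dinh, Li and Cevher [2] subtract a self-concordant barrier instead. They aim at a diameter that does not grow with the dimension, and they propose acceleration to $\mathcal O(1/k)$ as the next step. We ask whether *any* technique can meet both goals on the sets for which barriers are routinely available.

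**Definition 1.1.** *A set has a semidefinite representation of size $\nu$ if it is an affine image of a bounded set $\{\mathbf w:\mathbf S(\mathbf w)\succeq0\}$, where $\mathbf S$ is an affine map into the symmetric $\nu\times\nu$ matrices and $\mathbf S(\mathbf w)\succ0$ for some $\mathbf w$. The representation is linear if $\mathbf S$ is diagonal.*

Here $-\ln\det\mathbf S(\mathbf w)$ is a $\nu$-self-concordant barrier, so barrier smoothing applies. The next definition covers both smoothing techniques with any adaptive rule for step sizes or regularizers.

**Definition 1.2.** *A $(k,N)$-method knows $\mathcal Y,G,L,R$ and may use randomness and unlimited exact computation. It accesses $\mathbf A$ only through at most $N$ adaptively chosen products $\mathbf A\mathbf x$ or $\mathbf A^\top\mathbf y$ with arbitrary vectors. The products with $\mathbf A^\top$ are issued in at most $k$ batches of simultaneous queries. The method outputs $\hat{\mathbf x}$ with $\|\hat{\mathbf x}\|_2\le R$.*

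For a Euclidean ball $\mathcal Y$, accuracy $\varepsilon$ takes order $1/\varepsilon$ products [1, 5, 6]; see [7] for randomized lower bounds for linear systems. For games over the simplex, the order is $\varepsilon^{-2/3}$ up to logarithms [8, 9, 10]. Kornowski and Shamir [9] also prove an $\varepsilon^{-2}$ bound, but for a weaker oracle that returns single rows in place of $\mathbf A^\top\mathbf y$, which excludes smoothing. None of these results rules out a universal method with $\mathrm{polylog}(\nu)\,LR/\varepsilon$ products.

**Our contributions:** We construct sets with semidefinite representations of size polynomial in $N/\delta$ on which no $(k,N)$-method guarantees an error below $(1-\delta)LR/\sqrt{k+1}$ (Theorem 2.1). This holds even when $G=0$ and $\mathbf A$ has orthonormal columns. For linear representations, we prove the same with quasi-polynomial size. Consequently, no matrix-vector method has a guarantee $\mathrm{polylog}(\nu)\,LR/k^p$ with $p>1/2$ on either class (Corollary 3.1).

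The sets are modelled on tree codes [11]. We build them from the line-by-line argument of the sum-check protocol [12], expander walks [13], small-bias sets [14], and Sherali–Adams and Lasserre relaxations [15, 16]. Differences of consecutive hidden vectors also appear in [9], and truncated likelihood ratios are used against adaptive products in [17].

**Paper organization:** Section 2 constructs the hard instances and proves the lower bound. Section 3 draws the consequences for smoothing.

## 2. LOWER BOUND FRAMEWORK

We make $f$ close to the classical hard function $\max_{s\le T}\langle\mathbf v_s,\mathbf x\rangle$, with $T=k+1$ hidden orthonormal vectors. Informally, a point of $\mathcal Y$ guesses a hidden string, and $\mathbf A^\top$ returns $\mathbf v_s$, where $s$ is the position of the first wrong symbol.

There are two obstacles. A small representation of the exponentially many guesses also contains spurious points, which might violate (2). Moreover, exact products with random vectors might reveal the whole string. Section 2.1 removes the first obstacle, and Sections 2.2 and 2.3 remove the second. Throughout, $C$ denotes absolute constants.

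### 2.1. Hard sets via certified fingerprints

Let $\mathrm{qp}(x):=\exp(\ln^2x/\ln\ln x)$ for $x\ge16$.

**Lemma 2.1.** *Let $T\ge2$ and $\eta\in(0,1/8]$. There exist an integer $b$, a set $\mathcal Y_0\subset(\mathbb R^b)^T$, independent random variables $u_1,\dots,u_T$, and vectors $\phi_s=\phi_s(u_1,\dots,u_s)\in\{\pm1\}^b$ with the following properties, where $\pi(\mathbf y):=(\langle\phi_s,\mathbf y_s\rangle)_{s\le T}$.*

*(a) For all $u$ and all $\mathbf y\in\mathcal Y_0$, the vector $\pi(\mathbf y)$ is within $\ell_1$-distance $\eta$ of the probability simplex.*

*(b) For every $u$, some $\mathbf y\in\mathcal Y_0$ has $\pi(\mathbf y)=(0,\dots,0,1)$.*

*(c) Let $1\le t<s$. Conditionally on $u_1,\dots,u_{t-1}$, we have $\mathbb E\phi_s=0$, $\mathbb E\phi_s\phi_s^\top=\mathbb I$, and $\mathbb E\phi_s\phi_{s'}^\top=0$ for all $s'\ne s$.*

*(d) For each $s$, we have $\|\mathbf y_s\|_2\le1$ on $\mathcal Y_0$, and $\mathbb E\max_{\mathbf y\in\mathcal Y_0}|\langle\mathbf g,\mathbf y_s\rangle|\le\eta$ for $\mathbf g\sim\mathcal N(0,\mathbb I)$.*

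*The set can be chosen with a semidefinite representation of size $\nu_0$, where $b,\nu_0\le(T/\eta)^C$, or with a linear one, where $b,\nu_0\le\mathrm{qp}(T/\eta)^C$.*

*Proof.* **Step 1: fingerprints.** Let $r$ be the least integer above a large absolute constant with $r^{r/2}\ge T/\eta$, and put $\tau:=r^{-r}$. Let $\mathbb F$ be the field of order $q$, where $q$ is the least power of $4$ allowed below.

- *Semidefinite case.* Take $q\ge4r^4$ and $\rho:=3r$. Fix a regular multigraph on $\mathbb F^r$ of degree $r^{\mathcal O(1)}$ whose transition matrix $\mathbf B$ has all nontrivial eigenvalues at most $1/(2r)$ in absolute value. A power of the Margulis–Gabber–Galil graph [13, Section 8] will do. A *walk* $p=(\sigma_1,\dots,\sigma_\rho)$ is a walk in this graph, counted with multiplicity.
- *Linear case.* Take $q\ge r^{3r+2}$ and $\rho:=1$. A *walk* is a single point of $\mathbb F^r$.

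Let $Q$ be $q^\rho$ times the number of walks. Put $J:=r^{3r}$ and $\ell:=\lceil\log_2(8QJ^2)\rceil$. Then $\ell\le r^3$ and $\ell T\le r^r$.

Consider strings $z=(z_1,\dots,z_T)\in\Omega:=(\mathbb F_2^\ell)^T$. Fix $H\subset\mathbb F$ with $|H|=r$, and identify the $\ell T$ bit positions with distinct points of $H^r$. Write $z[i]\in\{0,1\}$ for the bit at position $i$.

Let $P_t:\mathbb F^r\to\mathbb F$ be the polynomial of degree below $r$ in each variable that equals $z[i]$ at the positions of $z_1,\dots,z_{t-1}$ and vanishes on the rest of $H^r$. An *atom* is one of the following $\mathbb F_2$-linear functions of $z$:

- the restriction of some $P_t$ to an axis-parallel line;
- a *fingerprint* $h_{t,p}(z):=(z_t,P_t(\sigma_1),\dots,P_t(\sigma_\rho))$.

Let $E_t(z)$ be the fraction of walks with $h_{t,p}(z)=0$, and put $E_0:=1$. Let $W_t(z)$ be the fraction of walks on which $P_t$ vanishes.

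**Step 2: the relaxation.** Call a real function on $\Omega$ *$j$-local* if it depends only on the values of $j$ atoms. Let $\mathcal C$ be the set of 3-local characters of the group $\Omega$. Since atoms are linear, $\mathcal S:=\mathrm{span}\,\mathcal C$ contains every 3-local function.

A vector $\mathbf w=(w_\chi)$, with the constant character assigned $w_1:=1$, defines a linear functional by $\tilde{\mathbb E}\chi:=w_\chi$. We impose the following constraints.

- *Semidefinite case.* The index $\chi$ runs over products of two elements of $\mathcal C$, and $(w_{\chi\chi'})_{\chi,\chi'\in\mathcal C}\succeq0$. Write $F\trianglelefteq F'$ if $F'-F$ is a sum of squares of elements of $\mathcal S$.
- *Linear case.* The index $\chi$ runs over $\mathcal C$, and $\tilde{\mathbb E}$ is nonnegative on the indicator of each nonempty level set of each triple of atoms. Write $F\trianglelefteq F'$ if $F'-F$ is a sum of nonnegative 3-local functions.

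In both cases, $F\trianglelefteq F'$ implies $\tilde{\mathbb E}F\le\tilde{\mathbb E}F'$. This relation holds whenever $F'-F$ is nonnegative and 3-local, and it is preserved by translations of $\Omega$.

Evaluation at any point of $\Omega$ is feasible, the uniform average is strictly feasible, and feasibility implies $|w_\chi|\le1$. Counting atoms and their values shows that the representation has size $r^{\mathcal O(r)}$ in the first case and $r^{\mathcal O(r^2)}$ in the second. The same bounds hold for $b:=2QJ$. Since $r\ln r=\mathcal O(\ln(T/\eta))$, these are the claimed sizes.

**Step 3: the certificate.** We prove that

$$E_{t+1}\trianglelefteq E_t+\tau\qquad(1\le t<T).\tag{3}$$

Call an inequality *elementary* if its slack is a sum of nonnegative 1-local functions. Fix $t$, let $Z(\sigma)$ be the indicator of $P_t(\sigma)=0$, and let a bar denote the average over $\sigma\in\mathbb F^r$. Let $N_t$ be the number of ones in $z_1,\dots,z_t$.

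On an axis-parallel line through $\sigma$, the polynomial $P_t$ is zero or has fewer than $r$ roots. Hence $1-Z(\sigma)$ is at most the sum of $1-Z$ over the points of the line whose free coordinate is in $H$. Also, the average of $Z$ over the line is at most $Z(\sigma)+r/q$. Applying these facts to the $r$ coordinates in turn gives the elementary inequalities

$$1-Z(\sigma)\le N_{t-1},\qquad\bar Z\le Z(\sigma)+r^2/q.\tag{4}$$

By the first one and a union bound along each walk, $1-E_t\le\rho N_t$ is elementary. So are $0\le E_t\le W_t\le1$.

Let $i$ be a bit position of $z_1,\dots,z_{t-1}$. Then $z[i]Z(i)=0$. By (4) with $\sigma=i$,

$$z[i]\,(r^2/q-\bar Z)\ \text{ is a sum of nonnegative 2-local functions.}\tag{5}$$

We claim that

$$z[i]\,W_t\trianglelefteq r^{-3r}.\tag{6}$$

In the linear case $W_t=\bar Z$, so this follows from (5).

In the semidefinite case, define vectors of functions, indexed by $\sigma$, by $g_0:=1$ and the entrywise product $g_j:=Z\cdot(\mathbf Bg_{j-1})$. Each $g_j(\sigma)$ with $j\le\rho$ is an average of 1-local functions, and $W_t=\bar g_\rho$. Write $\|g\|^2$ for the average of $g(\sigma)^2$. With $g:=g_{j-1}$ and $g':=\mathbf Bg-\bar g$, we have the identity

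$$2\bar Z\bar g^2+2\|g'\|^2-\|g_j\|^2=\|Z(\bar g-g')\|^2+2\|(1-Z)g'\|^2.$$

The quadratic forms $\|g\|^2-\bar g^2$ and $\|g\|^2/(4r^2)-\|g'\|^2$ are positive semidefinite, so they are sums of squares of linear forms in $g$.

Multiply the identity and these two forms by $z[i]=z[i]^2$, and multiply (5) by $\bar g^2$. Every square that occurs is the square of an element of $\mathcal S$. Since $r^2/q\le1/(4r^2)$, we obtain

$$z[i]\,\|g_j\|^2\trianglelefteq r^{-2}z[i]\,\|g_{j-1}\|^2.$$

Iterating gives $z[i]W_t^2\trianglelefteq r^{-6r}$. Together with $0\trianglelefteq(z[i]W_t-r^{-3r})^2$, this proves (6).

Products of two elementary inequalities, followed by (6) at index $t+1$, now give

$$E_{t+1}-E_t\trianglelefteq E_{t+1}(1-E_t)\trianglelefteq\rho N_tE_{t+1}\trianglelefteq\rho N_tW_{t+1}\trianglelefteq\rho\ell T\,r^{-3r}.$$

The last constant is at most $\tau$, which proves (3).

**Step 4: decorrelation.** There is a set of $J$ distinct labels $\lambda\in\mathbb F_2^\ell$ over which $(-1)^{\langle\lambda,x\rangle}$ has average in $[-\tau,\tau]$ for every $x\ne0$. Indeed, $J$ random labels fail with probability at most $J^22^{-\ell}+2^{\ell+1}e^{-J\tau^2/2}<1$. Translates of this set have the same property. As $2QJ^2+J<2^\ell$, we can greedily choose $2Q$ disjoint translates that avoid $0$.

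Assign one translate to each triple $(\iota,p,\psi)$, where $\iota\in\{0,1\}$, $p$ is a walk, and $\psi$ is an additive character of $\mathbb F^\rho$. For $t\ge1$, let $X_{t,\iota}(z)\in\{\pm1\}^{QJ}$ list the characters

$$(-1)^{\langle\lambda,z_t\rangle}\,\psi\big(P_t(\sigma_1),\dots,P_t(\sigma_\rho)\big)\tag{7}$$

over all $p$, all $\psi$, and all $\lambda$ in the assigned translate. Let $X_{0,0}$ be the all-ones vector.

For fixed $p$, the average of (7) over $(\psi,\lambda)$ is 1-local. It equals the indicator of $h_{t,p}=0$ when $z_t=0$, and it lies in $[-\tau,\tau]$ otherwise. Hence the mean entry $\bar X_{t,\iota}$ satisfies

$$-\tau\trianglelefteq\bar X_{t,\iota}-E_t\trianglelefteq\tau.\tag{8}$$

Let $u$ be uniform on $\Omega$, and define

$$\phi_s:=\big(X_{s-1,0}(u),\,-X_{s,1}(u)\big),\qquad\mathbf y_s:=\tfrac1{QJ}\big(\tilde{\mathbb E}X_{s-1,0},\ \tilde{\mathbb E}X_{s,1}\big),$$

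except that the second half of $\mathbf y_T$ is set to zero. Let $\mathcal Y_0$ consist of these vectors $\mathbf y$ for all feasible $\mathbf w$.

**Step 5: verification.** Put $e_0:=1$, $e_T:=0$, and $e_s:=\tilde{\mathbb E}E_s(\cdot+u)$ for $0<s<T$. Characters are multiplicative, so (8) gives $|\pi_s-(e_{s-1}-e_s)|\le2\tau$. The differences $e_{s-1}-e_s$ sum to one. They are at least $-\tau$ by (3) and $0\trianglelefteq E_s\trianglelefteq1$. Thus $\pi$ is within $4T\tau\le\eta$ of the simplex, which is (a). Evaluation at $u$ gives (b).

A character (7) of level $t$ is a function of $z_1,\dots,z_{t-1}$ times a nontrivial character of $z_t$. At each level, the latter characters are all distinct. For $s>t$, the entries of $\phi_s$ have level at least $t$. Averaging over the symbol of the highest level involved proves (c).

The first part of (d) follows from $|w_\chi|\le1$. Each half of $\langle\mathbf g,\mathbf y_s\rangle$ is an average over $p$ of terms $\tilde{\mathbb E}F_p$ with $F_p$ 1-local, so $|\tilde{\mathbb E}F_p|\le\max|F_p|$. Each $F_p$ has at most $4^\ell$ values, and these are centered Gaussians of variance at most $1/J$. The expectation in (d) is therefore at most $2\sqrt{2\ln(2\cdot4^\ell)/J}\le\eta$. □

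### 2.2. The hard distribution

We use many independent copies of Lemma 2.1 and hide the resulting vectors in random subspaces.

**Construction 1** (*Hard instance*)

> **Inputs:** Integers $k\ge1$ and $N\ge2k$, and $\eta\in(0,1/8]$. Apply Lemma 2.1 with $T:=k+1$.
>
> 1. Put $d:=\lceil(bN/\eta)^{C_0}\rceil$, $M:=bd$ and $M':=\lceil\eta^2d\rceil$.
> 2. Let $\mathcal Y\subset(\mathbb R^M)^T$ consist of the vectors with blocks $\mathbf y_s=\frac{\sqrt{2M}}{d}(\mathbf y_s^1,\dots,\mathbf y_s^d)$, where $\mathbf y^1,\dots,\mathbf y^d\in\mathcal Y_0$.
> 3. Draw independent copies $u^1,\dots,u^d$ of $u$, and let $\Phi_s:=(\phi_s(u^i))_{i\le d}\in\{\pm1\}^M$.
> 4. Independently for each $s$, draw $\mathbf g_s\sim\mathcal N(0,\mathbb I)$ and put $\mathbf a_s:=(\Phi_s+\mathbf g_s)/\sqrt2$. Draw a uniform $M'$-dimensional subspace $\mathcal V_s$ containing $\mathbf a_s$, and then a uniform linear isometry $\mathbf A_s:\mathbb R^{M'}\to\mathcal V_s$.
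> 5. Set $\mathbf A:=\mathrm{diag}(\mathbf A_1,\dots,\mathbf A_T)$ and $G:=0$.

Here $C_0$ is a sufficiently large absolute constant. Thus $M$ is large, and $b,T,N,1/\eta$ are all at most $M^{1/C_0}$. We use this without further comment.

The set $\mathcal Y$ is deterministic and has a representation of size $d\nu_0$. Let $\mathbf v_s$ equal $\mathbf A_s^\top\mathbf a_s/\|\mathbf a_s\|_2$ in block $s$ and zero elsewhere. These vectors are orthonormal. By Gaussian concentration, with probability at least $1-1/M$, every $s$ satisfies

$$\big|\|\mathbf a_s\|_2^2-M\big|\le\sqrt M\ln M.\tag{9}$$

**Lemma 2.2.** *Let $\eta_1:=CT\sqrt\eta$ for a suitable $C$. With probability at least $1-2\sqrt\eta$, every point of $\mathbf A^\top\mathcal Y$ is within distance $\eta_1$ of $\mathrm{conv}\{\mathbf v_1,\dots,\mathbf v_T\}$, and some point is within $\eta_1$ of $\mathbf v_T$.*

*Proof.* Put $\pi_s:=\langle\Phi_s,\mathbf y_s\rangle/\sqrt{2M}$. The vector $\pi$ is an average of $d$ vectors from Lemma 2.1, so it inherits (a) and (b). Let $\Pi_s'$ be the projector onto $\mathcal V_s\cap\mathbf a_s^\perp$. Block $s$ of $\mathbf A^\top\mathbf y$ equals

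$$\frac{\sqrt M}{\|\mathbf a_s\|_2}\Big(\pi_s+\frac{\langle\mathbf g_s,\mathbf y_s\rangle}{\sqrt{2M}}\Big)\mathbf v_s+\mathbf A_s^\top\Pi_s'\mathbf y_s.\tag{10}$$

By (d), we have $\|\mathbf y_s\|_2\le\sqrt{2b}$ and $\mathbb E\max_{\mathcal Y}|\langle\mathbf g_s,\mathbf y_s\rangle|\le\eta\sqrt{2M}$. By Markov's inequality, with probability at least $1-\sqrt\eta$,

$$\sum_s\max_{\mathcal Y}|\langle\mathbf g_s,\mathbf y_s\rangle|\le T\sqrt\eta\,\sqrt{2M}.$$

Next we use [18, Theorem 7.7.1]. If $\Pi$ projects onto a uniform $j$-dimensional subspace of $\mathbb R^D$ and $\mathcal K$ is compact, then with probability at least $1-2e^{-j}$,

$$\max_{\mathcal K}\|\Pi\mathbf y\|_2\le\frac C{\sqrt D}\Big(\mathbb E\max_{\mathcal K}|\langle\mathbf g,\mathbf y\rangle|+\sqrt j\,\max_{\mathcal K}\|\mathbf y\|_2\Big).$$

Apply this inside $\mathbf a_s^\perp$ with $j=M'-1\le\eta^2d$. Projection onto $\mathbf a_s^\perp$ increases neither term in the bracket, so $\max_{\mathcal Y}\|\Pi_s'\mathbf y_s\|_2\le C\eta$. Substituting these estimates and (9) into (10) proves the lemma. □

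### 2.3. One block per batch

**Lemma 2.3.** *Run any $(k,N)$-method on Construction 1. With probability at least $1-\eta$, its output satisfies $|\langle\mathbf v_T,\hat{\mathbf x}\rangle|\le\eta\|\hat{\mathbf x}\|_2$.*

*Proof.* **Step 1: reduction to projections.** Append the product $\mathbf A\hat{\mathbf x}$ to the method. We simulate it using only the orthogonal projectors $\Pi_s$ onto $\mathcal V_s$. In a preliminary batch $0$, we project $N+1$ independent Gaussian vectors in each block and store the results.

We then sample $\mathbf A_s$ lazily. Given $\mathcal V_s$ and the partial isometry fixed so far, $\mathbf A_s$ is uniform among its extensions.

- For $\mathbf A_s^\top\mathbf y$, query $\Pi_s\mathbf y$. The preimage of its new component has a uniform direction orthogonal to the current domain.
- For $\mathbf A_s\mathbf x$, the new component of $\mathbf x$ maps to a uniform direction of $\mathcal V_s$ orthogonal to the current range. We obtain this direction from an unused stored vector.

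The simulation is exact and uses $k$ further batches. We pad every batch to $N+1$ queries per block, for a total of $n_q:=T^2(N+1)$.

Let $K_s$ be the span of the queries and answers so far in block $s$. At the end, $\mathbf A_T\hat{\mathbf x}_T\in K_T$. It therefore suffices to show that $\mathbf a_T$ is nearly orthogonal to $K_T$.

**Step 2: the record.** Process the queries one at a time. In batch $t$, process the blocks $s>t$ first. As $K_s$ is invariant under $\Pi_s$, we may replace each query by its normalized component $\mathbf y\perp K_s$. If that component is zero, use any unit vector in $K_s^\perp$. Write

$$\Pi_s\mathbf y=\beta\mathbf y+\sqrt{\beta(1-\beta)}\,\xi,\qquad\alpha:=\langle\mathbf a_s,\mathbf y\rangle,\qquad c:=\langle\mathbf a_s,\xi\rangle/\sqrt2.$$

Here $0<\beta<1$ almost surely, and $\xi$ is a unit vector orthogonal to $K_s$ and $\mathbf y$. Since $\Pi_s\mathbf a_s=\mathbf a_s$,

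$$c=\alpha\sqrt{(1-\beta)/(2\beta)}.\tag{11}$$

The *record* of block $s$ consists of $\|\mathbf a_s\|_2$ and all its tuples $(\mathbf y,\alpha,\beta,\xi)$. Its vectors $\mathbf y,\xi$ form an orthonormal basis of $K_s$. Call the block *quiet* if (9) holds and all its tuples satisfy

$$|\alpha|\le\Lambda:=M^{1/100},\qquad\beta\ge M'/(2M),\qquad\|\xi\|_\infty\le M^{-1/3}.\tag{12}$$

In a quiet block, $|c|\le M^{1/50}$ by (11). Hence the projection of $\mathbf a_s$ onto $K_s$ has squared norm at most $\sqrt M$.

We show that, except with probability $M^{-1/2}$, all blocks $s>t$ stay quiet through batch $t$, for each $t=0,\dots,k$. For $t=k$ this proves the lemma. We bound the probability that a given query causes the first violation, and then sum over the $n_q$ queries.

A rotation of $(\mathbf a_s,\mathcal V_s)$ that fixes $K_s$ pointwise leaves the record unchanged. By induction on the queries, such rotations preserve the conditional law given the record whenever they preserve the prior law. We refer to this as *invariance*.

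**Step 3: the easy violations.** In batch $0$, the vector $\mathbf y$ is uniform on the unit sphere of $K_s^\perp$. Thus $|\alpha|>\Lambda$ has probability at most $2e^{-\Lambda^2/8}$.

In any batch, condition on $\mathbf a_s$, the query and the past. Suppose block $s$ has received $j$ earlier queries, and let $U$ be the orthogonal complement of $K_s+\mathbb R\mathbf a_s$. By invariance, $\mathcal V_s\cap U$ is a uniform subspace of $U$ of dimension $M'-j-1$. So $\beta$ is at least a beta variable with mean $(M'-j-1)/(M-2j-1)$. By Chebyshev's inequality, $\beta<M'/(2M)$ has probability at most $C/M'$.

Suppose the first two conditions in (12) hold. The component of $\xi$ in $K_s+\mathrm{span}\{\mathbf y,\mathbf a_s\}$ has length at most $2M^{1/50-1/2}$. By invariance, the remaining component has a uniform direction in a space of dimension at least $M/2$. Thus the third condition fails with probability at most $2M\exp(-M^{1/3}/16)$.

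**Step 4: change of measure.** It remains to treat $\mathcal B:=\{|\langle\mathbf a_{s_0},\mathbf y\rangle|>\Lambda\}$ for a query $\mathbf y$ to a block $s_0>t$ in a batch $t\ge1$. If no violation has occurred earlier, all blocks $s\ge t$ are quiet just before this query. Let $\mathcal G$ be the event that they are.

Condition on the simulator's randomness, on $u^i_1,\dots,u^i_{t-1}$ for all $i$, and on $(\mathbf a_s,\mathcal V_s)$ for $s<t$. Then $\mathcal G$ and $\mathbf y$ are functions of the records of the blocks $s\ge t$. The $d$ copies that make up $\Phi:=(\Phi_s)_{s\ge t}$ remain independent and satisfy (c).

Let $\mathbb P_\Phi$ be the law of these blocks given $\Phi$. Let $\mathbb P_0$ be their law when the $\mathbf a_s$ are instead independent $\mathcal N(0,\mathbb I)$ vectors, with $\mathcal V_s$ drawn as before. Under $\mathbb P_0$, invariance has two consequences.

- Given the records, the projections $\mathbf a_s'$ of $\mathbf a_s$ onto $K_s^\perp$ are independent and uniform on spheres of known radii.
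- Given the past and $(\alpha,\beta)$, each $\xi$ is uniform on the unit sphere orthogonal to $K_s$ and its query.

The density $d\mathbb P_\Phi/d\mathbb P_0$ is a ratio of Gaussian densities. It factorizes over the recorded basis vectors and the spaces $K_s^\perp$. A basis vector $\mathbf e$ of block $s$ contributes

$$\sqrt2\exp\Big(\tfrac12\langle\mathbf a_s,\mathbf e\rangle^2-\big(\langle\mathbf a_s,\mathbf e\rangle-\tfrac1{\sqrt2}\langle\Phi_s,\mathbf e\rangle\big)^2\Big).$$

For a past query, this is at most $\sqrt2\,e^{\alpha^2/2}$. For $\mathbf e=\xi$, put $x:=\langle\Phi_s,\xi\rangle$. The exponent equals $cx-c^2/2-(x-c)^2/2$, so the factor is at most $\sqrt2\,e^{cx-c^2/2}$.

Now average the factor for $K_s^\perp$ over the sphere. The result is the ratio of the densities of $\|\mathbf a_s'\|_2^2$ under the two Gaussian laws on the fixed space $K_s^\perp$.

The numerator is at most $1$. Indeed, under the first law the squared norm has an independent summand $\chi_2^2/2$, whose density is at most $1$. This remains true given the coordinate along $\mathbf y$. Hence, when the indicator of $\mathcal B$ is included, the numerator for $s_0$ is at most

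$$\omega(\Phi):=\mathbb P_{\zeta\sim\mathcal N(0,1)}\big(|\langle\Phi_{s_0},\mathbf y\rangle+\zeta|>\sqrt2\Lambda\big).$$

The denominator is a chi-square density, evaluated on $\mathcal G$ within $3\sqrt M\ln M$ of its mean. By Stirling's formula, it is at least $e^{-C\ln^2M}$. Altogether,

$$\mathbb P_\Phi(\mathcal G\cap\mathcal B)\le2^{n_q}e^{CT\ln^2M}\,\mathbb E_0[\Psi(\Phi)\,\omega(\Phi)],\tag{13}$$

where, with the product over all recorded tuples of the blocks $s\ge t$,

$$\Psi(\Phi):=\mathbb 1_{\mathcal G}\prod\exp\big(\alpha^2/2+c\langle\Phi_s,\xi\rangle-c^2/2\big).$$

We next show that, for every $\Phi$,

$$\mathbb E_0\Psi(\Phi)\le(C\Lambda)^{n_q}.\tag{14}$$

A uniform unit vector $\mathbf e\in\mathbb R^D$ satisfies $\mathbb Ee^{\langle\mathbf x,\mathbf e\rangle}\le e^{\|\mathbf x\|_2^2/(2D)}$. By (11), $c$ is fixed before $\xi$ is drawn. Hence $e^{c\langle\Phi_s,\xi\rangle-c^2/2}$ has conditional mean at most $2$ when $|c|\le M^{1/50}$.

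Likewise, $e^{j\alpha-j^2/2}$ has conditional mean at most $2$ when $|j|\le\Lambda+1$ and (9) holds. For $|\alpha|\le\Lambda$, taking the integer nearest to $\alpha$ shows that $e^{\alpha^2/2}\le2\sum_{|j|\le\Lambda+1}e^{j\alpha-j^2/2}$. Integrating out the tuples from last to first proves (14).

**Step 5: the tilted prior.** Fix records in $\mathcal G$. As a function of $\Phi$, the weight $\Psi$ is proportional to $\exp\sum_s\langle\mathbf h_s,\Phi_s\rangle$, where $\mathbf h_s\in K_s$ is the sum of $c\,\xi$ over the tuples of block $s$. Let $\mu$ be the law of $\Phi$ reweighted by this exponential. The $d$ copies are independent under $\mu$.

By (12), the part $X$ of the exponent that belongs to one copy satisfies

$$|X|\le\theta:=bTn_qM^{1/50-1/3}\le M^{-0.3}.$$

Let $\epsilon$ be an entry of $\Phi_{s_0}$ in this copy, and let $h$ be the corresponding entry of $\mathbf h_{s_0}$. Property (c) gives $\mathbb E\epsilon=0$ and $\mathbb E\epsilon X=h$. Since $|h|\le\theta$,

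$$\mathbb E_\mu\epsilon=\frac{h+\mathcal O(\theta^2)}{1+\mathcal O(\theta)}=h+\mathcal O(\theta^2).$$

The new query is orthogonal to $\mathbf h_{s_0}$. Therefore

$$|\mathbb E_\mu\langle\Phi_{s_0},\mathbf y\rangle|\le C\theta^2\sqrt M\le1.$$

The term of $\langle\Phi_{s_0},\mathbf y\rangle$ from copy $i$ is bounded by $\sqrt b$ times the norm of the corresponding part of $\mathbf y$. Hoeffding's lemma now gives $\mathbb E_\mu\omega\le2e^{-\Lambda^2/(2b+2)}$.

Average (13) over $\Phi$, exchange the expectations, and use (14):

$$\mathbb P(\mathcal G\cap\mathcal B)\le2\exp\Big(Cn_q\ln^2M-\frac{M^{1/50}}{2b+2}\Big)\le\frac1M.$$

Summing this and the bounds of Step 3 over all queries, and adding the failure probability of (9), completes the proof. □

### 2.4. The lower bound

**Theorem 2.1.** *Let $k\ge1$ and $N\ge2k$ be integers, let $\delta\in(0,1/8]$, and let $L,R>0$. There exist a dimension $n$ and a set $\mathcal Y\subset\mathbb R^m$ with a semidefinite representation of size $\nu$, where $m,n,\nu\le(N/\delta)^C$, such that the following holds with $G=0$.*

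*For every $(k,N)$-method, there is a matrix $\mathbf A$ satisfying (2) and $\mathbf A^\top\mathbf A=\mathbb I$ for which, with probability at least $1-\delta$,*

$$f(\hat{\mathbf x})-f^*\ge(1-\delta)\frac{LR}{\sqrt{k+1}}.\tag{15}$$

*The same holds with a linear representation and $m,n,\nu\le\mathrm{qp}(N/\delta)^C$.*

*Proof.* Use Construction 1 with $\eta:=(\delta/(C_1T^2))^2$, where $C_1$ is a large absolute constant. The size bounds follow from Lemma 2.1. Multiply $\mathcal Y$ by $L':=L/(1+\eta_1)$.

With probability at least $1-3\sqrt\eta\ge1-\delta$, the conclusions of Lemmas 2.2 and 2.3 both hold. Then (2) is satisfied, and

$$f(\hat{\mathbf x})\ge-L'R(\eta+\eta_1),\qquad f^*\le f\Big(-\frac R{\sqrt T}\sum_s\mathbf v_s\Big)\le-L'R\Big(\frac1{\sqrt T}-\eta_1\Big).$$

These inequalities imply (15). By Fubini's theorem, for some fixed $\mathbf A$, both (2) and (15) hold with probability at least $1-\delta$ over the randomness of the method. As (2) is deterministic, this $\mathbf A$ satisfies it. □

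## 3. SMOOTHING VS. THE SUBGRADIENT METHOD

### 3.1. Theoretical comparison

The subgradient method is a $(k,2k)$-method, so (15) is sharp up to the factor $1-\delta$. Table 1 compares it with the known cases.

Table 1: Optimal error after $k$ products with each of $\mathbf A$ and $\mathbf A^\top$

| Dual set | Optimal error | Source |
|---|---|---|
| Simplex, $G=0$ | $LR/k^{3/2}$, up to logarithms | [8, 9, 10] |
| Euclidean ball | $LR/k$, up to a constant | [1, 5, 6] |
| Linear, size $\mathrm{qp}(2k/\delta)^C$ | $LR/\sqrt{k+1}$, up to $1-\delta$ | Theorem 2.1 |
| Semidefinite, size $(2k/\delta)^C$ | $LR/\sqrt{k+1}$, up to $1-\delta$ | Theorem 2.1 |

**Corollary 3.1.** *Let $p>1/2$. Suppose that, for every $k$ and every set with a semidefinite representation of size at most $\nu$, some $(k,2k)$-method solves every instance of (1)–(2) to error $D(\nu)LR/k^p$ with probability at least $1/2$. Then, for an absolute constant $c_0>0$ and all large $\nu$,*

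$$D(\nu)\ge\tfrac12\,\nu^{c_0(p-1/2)}.$$

*If the assumption holds only for linear representations, then*

$$D(\nu)\ge\tfrac12\exp\big(c_0(p-1/2)\sqrt{\ln\nu\,\ln\ln\nu}\big).$$

*Proof.* Apply Theorem 2.1 with $\delta=1/8$, $N=2k$, and the largest $k$ whose size bound is at most $\nu$. This gives $D(\nu)\ge k^{p-1/2}/2$. We have $\ln k\ge c_0\ln\nu$ in the first case and $\ln k\ge c_0\sqrt{\ln\nu\ln\ln\nu}$ in the second. □

For $p=1$, a polynomial factor suffices by known results. The Dikin ellipsoid at the analytic center lies inside $\{\mathbf S(\mathbf w)\succeq0\}$, and its dilation by $\nu+2\sqrt\nu$ contains this set [19, Section 4.2]. With the associated squared norm as proximity function, the method of [1] has error $\mathcal O(\nu LR/k)$. The best possible factor for semidefinite representations is therefore $\nu^{\Theta(1)}$.

### 3.2. Scope of the comparison

The hard sets depend on $k$, $N$ and $\delta$, and the exponent $C$ is large and not optimized. The theorem is consistent with the bounds in [1, 2], whose constants depend on the prox-diameter or the barrier parameter. It does not limit smoothing on particular sets such as balls and boxes. It also does not cover methods that read or factorize all of $\mathbf A$.

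## 4. CONCLUSIONS

For matrix-vector methods, complete knowledge of a polynomial-size semidefinite max-structure gives no worst-case advantage over the subgradient method. In particular, no choice of barrier, proximity function or local step size yields an $\mathcal O(LR/k)$ rate with a dimension-independent or polylogarithmic constant on all such sets, or on all polytopes.

For polytopes, our construction has quasi-polynomial size. The spectral certificate for (6) is the only place where we need the semidefinite cone to reach polynomial size. Whether linear representations of polynomial size suffice remains open.

## 5. REFERENCES

[1] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, pp. 127–152, 2005.

[2] Q. Tran-Dinh, Y.-H. Li, and V. Cevher, "Barrier smoothing for nonsmooth convex minimization," in *Proc. IEEE ICASSP*, 2014.

[3] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

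[4] Y. Drori and M. Teboulle, "An optimal variant of Kelley's cutting-plane method," *Math. Program.*, vol. 160, 2016.

[5] A. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[6] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[8] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[9] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[10] W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095, 2026.

[11] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

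[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, 1992.

[13] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[14] J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.*, vol. 22, 1993.

[15] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[16] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, 2001.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. ACM STOC*, 2018.

[18] R. Vershynin, *High-Dimensional Probability*, 1st ed., Cambridge University Press, 2018.

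[19] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.
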